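# The limits of optimal model averaging for divergent-dimensional Poisson regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zou, Wang, Zhang and Zou (2022) average Poisson maximum likelihood fits with weights that minimize an unbiased estimate of the Kullback-Leibler (KL) risk. This paper asks how many covariates their method can handle and whether other weights could do better. We assume Poisson responses, a fixed number of candidate models, balanced leverages, bounded true and quasi-true log-means, and $p\le n^{1-\kappa}$ covariates for some $\kappa>0$. The loss in excess of the best average is bounded in probability when $p=O(n^{2/3})$, and no weight choice can guarantee this when $p/n^{2/3}\to\infty$. For $p\asymp n^{\alpha}$ with $2/3<\alpha<1$, the minimax order of the excess loss is $p^{5/2}n^{-3/2}\sqrt{\log n}$, and the unbiased criterion attains it. The exponent of $n$ therefore jumps from $0$ to $1/6$ at $\alpha=2/3$. The loss ratio has a different threshold: a diverging approximation error guarantees asymptotic optimality of the method if and only if $p^4\log n=O(n^3)$. All lower bounds use two nested models.

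**JEL Classification:** C13, C25, C52

**Keywords:** Asymptotic optimality; Minimax lower bound; Model averaging; Poisson regression; Stein-Chen identity

## 1 Introduction

Empirical models for counts, such as patents or insurance claims, often contain many controls and group effects. A researcher who is unsure which of them matter can fit several Poisson regressions and average the coefficients. The weights are then estimated from the same data as the fits, and it is natural to ask what this costs when the fits are large.

Zou et al. (2022) proposed a weight choice, called KL-MA, that deletes one counted event at a time. By the Stein-Chen identity, their criterion is exactly unbiased for the KL risk. With a fixed number of candidates, their proof bounds the loss in excess of the best average by $O_P(p\sqrt n)$. Asymptotic optimality follows when the approximation error $\xi_n$ is of larger order than $p\sqrt n$. For bounded log-means this requires $p=o(\sqrt n)$.

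This paper shows how far these conclusions can be improved. We keep the number of candidates fixed and consider fixed designs with balanced leverages, bounded true and quasi-true log-means, and $p\le n^{1-\kappa}$. We make two contributions.

First, we find the minimax order of the excess loss. For $p\asymp n^\alpha$, it is bounded if $\alpha\le 2/3$ and equals $n^{(5\alpha-3)/2}\sqrt{\log n}$ if $2/3<\alpha<1$. KL-MA attains these orders, and the lower bound applies to every data-driven weight choice. The transition is abrupt: once $p$ is of larger order than $(n^2\log n)^{1/3}$, the worst-case excess loss already exceeds $n^{1/6}$.

Second, we determine when the condition on $\xi_n$ can be reduced to $\xi_n\to\infty$. This is possible if $p^4\log n=O(n^3)$. If $p^4\log n/n^3\to\infty$, there are two nested models for which $\xi_n\to\infty$ and the loss ratio of KL-MA tends to infinity.

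Neither threshold appears in the existing averaging theory that we know of. For least squares averaging (Hansen, 2007) with known variance and a fixed number of candidates, a diverging oracle risk suffices in any dimension (Zhang, 2021; Peng, 2025). For a fixed number of bounded, nonrandom predictors in a generalized linear model, the optimal excess loss is bounded (Rigollet, 2012). Zhang et al. (2016) and Ando and Li (2017) gave sufficient conditions for averaging estimated generalized linear models. Recently, Yu et al. (2026) obtained nonasymptotic upper bounds for Lasso candidates under sparsity and local curvature assumptions. Our fits are unpenalized, and their curvature can degenerate.

The exponent $2/3$ is familiar from likelihood inference (Portnoy, 1988; Fan et al., 2019), and Lerasle and Roche (2026) studied a single Poisson fit under Gaussian design. These papers do not concern weight choice. Unbiased KL risk estimation for counts rests on Chen (1975) and Hudson (1978); see also Deledalle (2017) and Oliveira et al. (2022).

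Our proofs borrow several ideas. The upper bounds use the Poisson counterpart of the second-order Stein formula of Bellec and Zhang (2021). The lower bounds combine an incidental parameter bias (Neyman and Scott, 1948) with a sparse mixture prior of the kind studied by Donoho and Jin (2004). The failure of KL-MA is related to the degrees of freedom spent on model search (Tibshirani, 2015).

Section 2 describes the estimator and Section 3 states the results. Section 4 presents the design behind the lower bounds, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model setup and estimation

### 2.1 Averaging estimates

Let $y_i\sim\text{Poisson}(\mu_i)$, $i=1,\dots,n$, be independent, and write $\eta_i=\log\mu_i$. There are $p$ nonrandom covariates. Candidate $s\in\{1,\dots,S\}$ uses $p_s\le p$ linearly independent covariates. They span a subspace $V_s\subset\mathbb R^n$ with orthogonal projection $P_s$.

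The maximum likelihood predictor $\widehat\eta_s=\widehat\eta_s(y)$ minimizes $\sum_i(e^{v_i}-y_iv_i)$ over $v\in V_s$. The quasi-true predictor $\eta_s^*$ solves the same problem with $\mu$ in place of $y$. For $w$ in the unit simplex $\mathcal W$, put $\widehat\eta(w)=\sum_sw_s\widehat\eta_s$ and $\eta^*(w)=\sum_sw_s\eta_s^*$. With $\phi(x)=e^x-1-x$, the KL loss and the approximation error are
$$
\mathrm{KL}(w)=\sum_{i=1}^n\mu_i\,\phi\{\widehat\eta_i(w)-\eta_i\},\qquad
\xi_n=\min_{w\in\mathcal W}\sum_{i=1}^n\mu_i\,\phi\{\eta_i^*(w)-\eta_i\}.
$$
The excess loss of a weight vector is
$$
\mathcal E(w)=\mathrm{KL}(w)-\min_{w'\in\mathcal W}\mathrm{KL}(w').
$$

### 2.2 Weight choice criterion

Let $e_i$ be the $i$th unit vector. Up to terms free of $w$, the criterion of Zou et al. (2022) is
$$
\mathcal C(w)=\sum_{i=1}^n\Big[e^{\widehat\eta_i(w)}-y_i\sum_{s=1}^Sw_s\widehat\eta_{s,i}(y-e_i)\Big],
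$$
where a product with $y_i=0$ is zero. The KL-MA weight $\widehat w$ is any minimizer of $\mathcal C$ over $\mathcal W$. Under the conditions below, all the required fits exist with probability tending to one.

For an $\mathbb R^n$-valued function $f$ of the data, define
$$
\delta(f)=\sum_{i=1}^n\{y_if_i(y-e_i)-\mu_if_i(y)\}.
$$
The Stein-Chen identity states that $E\delta(f)=0$. The error of the criterion is linear in the weights:
$$
\mathcal C(w)=\mathrm{KL}(w)-\sum_{s=1}^Sw_s\,\delta(\widehat\eta_s-\eta)+\text{terms free of }w. \tag{1}
$$

## 3 Asymptotic properties

The design and the means may change with $n$. The constants $\kappa>0$ and $K<\infty$ do not.

**Condition 1** *$S$ is fixed and $p\le n^{1-\kappa}$.*

**Condition 2** *For every $s$, $\max_i(P_s)_{ii}\le Kp_s/n$.*

**Condition 3** *Every $\eta_s^*$ exists, $\|\eta_s^*\|_\infty\le K$, and $\|\eta\|_\infty\le K$.*

Condition 2 bounds each leverage by a multiple of the average leverage. It follows from inequalities (12) and (19) of Zou et al. (2022). Condition 3 corresponds to their (20). They use (19) and (20) only for their consistency theorem, and they allow $S$ to diverge.

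We do not impose their bounds on a ball of fixed radius $\rho$ around the quasi-true coefficients, because those bounds restrict the dimension by themselves. Under their (19), some row of the $s$th design has norm at least $c\sqrt{p_s}$. Moving along that row makes the average fitted mean at least $n^{-1}\exp(c\rho\sqrt{p_s}-K)$. Their (13) then requires $p_s=O(\log^2n)$.

### 3.1 Minimax excess loss

**Theorem 1** *Under Conditions 1–3,*
$$
\mathcal E(\widehat w)=
\begin{cases}
O_P(1), & \text{if } p=O(n^{2/3}),\\[2pt]
O_P\big(p^{5/2}n^{-3/2}\sqrt{\log n}\big), & \text{if } p\ge n^{2/3}.
\end{cases}
$$

Proof. See Appendix A.2.

The theorem needs no assumption on $\xi_n$. The candidates may be correct or misspecified, and nested or not. The next result concerns all measurable weight rules $\widetilde w=\widetilde w(y)\in\mathcal W$.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $p\le n^{1-\kappa}$ and $p/n^{2/3}\to\infty$. There exist two nested candidate models, finite sets $\mathcal M_n$ of mean vectors, and numbers $b_n\to\infty$ such that Conditions 2–3 hold with $K=5$ for all $\mu\in\mathcal M_n$ and large $n$, and*
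$$
\liminf_{n\to\infty}\ \inf_{\widetilde w}\ \max_{\mu\in\mathcal M_n}\ \Pr\nolimits_\mu\{\mathcal E(\widetilde w)\ge b_n\}\ge c.
$$
*If $p^3/(n^2\log n)\to\infty$, one can take*
$$
b_n=c\,\frac{p^{5/2}}{n^{3/2}}\Big(\log\frac{p^3}{n^2\log n}\Big)^{1/2}. \tag{2}
$$

Proof. See Appendix A.3.

Thus a bounded excess loss can be guaranteed exactly when $p=O(n^{2/3})$. For $p\asymp n^\alpha$ with $2/3<\alpha<1$, the bound (2) matches Theorem 1, including the logarithm. No other criterion improves on the worst-case order of KL-MA in this range.

### 3.2 Asymptotic optimality

An excess loss may be large and still negligible relative to the oracle loss. The threshold for the ratio is accordingly higher.

**Theorem 3** *(i) Under Conditions 1–3, if $p^4\log n=O(n^3)$ and $\xi_n\to\infty$, then*
$$
\frac{\mathrm{KL}(\widehat w)}{\min_{w\in\mathcal W}\mathrm{KL}(w)}\to1\quad\text{in probability}.
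$$
*(ii) Let $p\le n^{1-\kappa}$ and $p^4\log n/n^3\to\infty$. There exist means and two nested, misspecified candidate models satisfying Conditions 1–3 for which $\xi_n\to\infty$ and this ratio tends to infinity in probability.*

Proof. See Appendix A.4.

For example, take $p\asymp n^{0.7}$. Part (i) applies however slowly $\xi_n$ diverges. The condition $\xi_n/(p\sqrt n)\to\infty$ cannot hold there, since $\xi_n=O(n)$. Unlike Theorem 2, part (ii) is a statement about KL-MA only.

## 4 A least favorable design

Choose integers $p'\le p$ and $k=o(p')$, and set
$$
\lambda=\Big\lfloor\frac n{4p'}\Big\rfloor,\qquad q=p'-k-1,\qquad \omega=\frac{4\lambda}q,\qquad t=\frac q{32\lambda^2}.
$$
Then $8\lambda\omega t=1$ and $t\sim p'^3/(2n^2)$.

Form disjoint groups $R_l^+,R_l^-$ ($l\le q$) and $B_j$ ($j\le k$), each with $\lambda$ observations. Let $R$ be the union of the $R_l^\pm$. Let $U$ contain the remaining observations, so that $|U|\ge n/2$. The covariates are
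$$
1_{R_l^+}-1_{R_l^-}\quad(l\le q),\qquad 1_{B_j}+\omega1_R\quad(j\le k),\qquad 1_U.
$$
The *full* model contains all of them. The *pooled* model contains the $q$ contrasts and the sum of the $k$ block covariates. The *small* model contains only $1_U$. After one block covariate is replaced by that sum, each model uses a subset of the same $p'$ covariates.

The following informal account may help in reading the proofs. When the means are near one, each estimated contrast adds about $1/2$ to the fitted total on $R$. The likelihood offsets this by making the sum of the block coefficients close to $-t$. A very negative coefficient has a nearly linear cost, proportional to the count of its block. The full model therefore places almost all of $-t$ on the block with the smallest count.

In effect, maximum likelihood selects one of $k$ blocks. The expected count of that block is uncertain by about $\sqrt{\lambda\log k}$. The slope of the loss in the weight is then uncertain by $t\sqrt{\lambda\log k}$, which gives (2). Moreover, deleting one event almost never changes the selected block. The criterion typically misses the cost of the selection, which leads to Theorem 3(ii).

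## 5 Conclusion

Under Conditions 1–3, the method of Zou et al. (2022) works well beyond the range they studied, and it has two exact limits. Its excess loss is bounded up to dimension $n^{2/3}$, and no weight choice extends this range. It is asymptotically optimal under the sole requirement $\xi_n\to\infty$ up to dimension $n^{3/4}/(\log n)^{1/4}$, and no further.

Some questions remain. We have not treated a diverging number of candidates. When $p/n^{2/3}$ diverges more slowly than every power of $n$, we prove that the minimax excess loss diverges but do not find its exact order. Above the second threshold, we do not know the slowest growth of $\xi_n$ that restores optimality, or whether another criterion avoids the failure.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$. Functions, powers and products of vectors act coordinatewise. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. Write $\varepsilon=y-\mu$.

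### A.1 Lemmas

#### Poisson calculus

Let $D_if(y)=f(y+e_i)-f(y)$, and let $Df$ be the matrix with columns $D_if$. We use three standard facts for functions of polynomial growth (Last, 2016). The first two are the Poincaré inequality and the isometry for $\delta$:
$$
\mathrm{Var}(F)\le\sum_i\mu_iE(D_iF)^2,\qquad
E\delta(f)^2=E\sum_i\mu_if_i^2+E\sum_{i,j}\mu_i\mu_jD_if_j\,D_jf_i .
$$
The third concerns the orthogonal expansion $f=\sum_{l\ge0}f^{[l]}$ in Charlier polynomials of total degree $l$. The operator $D_i$ maps degree $l$ to degree $l-1$, and $\sum_i\mu_iE\|D_if^{[l]}\|^2=lE\|f^{[l]}\|^2$.

Define $\varrho(f)^2=\inf_GE\|Df-G\|_F^2$, where $G$ ranges over matrix-valued affine functions of $y$.

**Lemma 1** *Under Condition 3, $E\|Df\|_F^2+E\delta(f)^2\le C\{E\|f\|^2+\varrho(f)^2\}$.*

**Proof of Lemma 1.** Degrees $l\le2$ contribute at most $2E\|f\|^2$ to $\sum_i\mu_iE\|D_if\|^2$. The other degrees give the part of $Df$ orthogonal to affine functions, and contribute at most $C\varrho(f)^2$. The isometry and the Cauchy-Schwarz inequality then bound $E\delta(f)^2$. □

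For $a\in\mathbb R^S$, write $f_a=\sum_sa_sf_s$. When $a$ is random, $\delta(f_a)$ means $\sum_sa_s\delta(f_s)$.

**Lemma 2** *Let $S$ be fixed and let Condition 3 hold. Suppose that $\|Df_s\|\le C$ everywhere and $\varrho(f_s)\le C$ for each $s$. Then, uniformly over $\|a\|\le2$,*
$$
|\delta(f_a)|+(E\|f_a\|^2)^{1/2}\le O_P(1)(\|f_a\|+1).
$$

**Proof of Lemma 2.** After a rotation of $\mathbb R^S$, we may assume $Ef_s^{\mathrm T}f_{s'}=0$ for $s\ne s'$. Put $\rho_s^2=1+E\|f_s\|^2$ and $\rho(a)^2=\sum_sa_s^2\rho_s^2=\|a\|^2+E\|f_a\|^2$. Lemma 1 gives $\delta(f_s)=O_P(\rho_s)$, so $|\delta(f_a)|\le O_P(1)\rho(a)$.

The product rule for differences gives
$$
\sum_i\{D_i(f_s^{\mathrm T}f_{s'})\}^2\le C(\|f_s\|^2+\|f_{s'}\|^2+\|Df_s\|_F^2).
$$
By the Poincaré inequality and Lemma 1, $f_s^{\mathrm T}f_{s'}$ is within $O_P(\rho_s+\rho_{s'})$ of its mean. Hence $\rho(a)^2\le\|f_a\|^2+4+O_P(1)\rho(a)$ uniformly in $a$. This gives $\rho(a)\le\|f_a\|+O_P(1)$. □

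#### A single candidate

Lemmas 3–5 assume Conditions 1–3 and concern one candidate, with design matrix $X$. We drop the index $s$ and put $h=p_s/n$.

For a positive vector $b$, let $\mathcal A(b)=X\{X^{\mathrm T}\mathrm{diag}(b)X\}^{-1}X^{\mathrm T}$. If $c\le b_i\le C$ for all $i$, then $cP\preceq\mathcal A(b)\preceq CP$. Its entries are then $O(h)$ and its columns have squared norm $O(h)$. We also use
$$
\mathcal A(b')-\mathcal A(b)=-\mathcal A(b')\,\mathrm{diag}(b'-b)\,\mathcal A(b),\qquad
\|\mathrm{diag}(v)P\|_F^2\le Ch\|v\|^2. \tag{A.1}
$$
Define
$$
m=e^{\eta^*},\quad M=\mathrm{diag}(m),\quad A=\mathcal A(m),\quad z=A\varepsilon,\quad u=\widehat\eta-\eta^*,\quad r=u-z,
$$
and let $N=nh^2+\sum_jz_j^4$.

Whittle's (1960) inequalities bound the $2l$th central moments of $b^{\mathrm T}\varepsilon$ and $\varepsilon^{\mathrm T}B\varepsilon$ by $C_l\|b\|^{2l}$ and $C_l\|B\|_F^{2l}$. In particular, $Ez_j^{2l}\le C_lh^l$. Since $h\le n^{-\kappa}$, every moment of $\|z\|_\infty$ tends to zero. Also $EN^2\le C(nh^2)^2$.

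Finally, we need
$$
\phi(x)\ge\tfrac13\min(x^2,|x|),\qquad |ax|\le a^2+\phi(x)\quad\text{for }|a|\le1. \tag{A.2}
$$
The second inequality holds because the convex conjugate of $\phi$ is $(1+a)\log(1+a)-a\le a^2$.

**Lemma 3** *If $\|z\|_\infty\le1/2$, then $\widehat\eta$ exists and*
$$
\sum_j\phi(r_j)\le CN,\qquad \|r\|\le C(\sqrt N+\sqrt h\,N),\qquad \|r\|_\infty\le C\sqrt h\,\|r\|.
$$

**Proof of Lemma 3.** For $v\in V$ we have $(m-\mu)^{\mathrm T}v=0$ and $\varepsilon^{\mathrm T}v=z^{\mathrm T}Mv$. Up to a constant, the negative log-likelihood at $\eta^*+z+v$ is therefore
$$
\sum_jm_j\{e^{z_j}\phi(v_j)+\phi(z_j)v_j\}.
$$
Each summand is strictly convex, and is coercive because $z_j>-1$. So the minimizer $r$ exists, and the sum is nonpositive at $v=r$. Applying (A.2) with $a=2e^{-z_j}\phi(z_j)$ gives the first bound.

Split $r=r'+r''$ according to whether $|r_j|\le1$. Then $\|r'\|^2+\|r''\|_1\le CN$. The other two bounds follow from $r=Pr'+Pr''$ and $\|Pe_j\|\le C\sqrt h$. □

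The next lemma is the main step. Some fitted means may be extremely small, so a two-sided expansion of the deleted fits is not available. We prove a one-sided bound and recover the other side from unbiasedness.

**Lemma 4** $\delta(r)=O_P\big(\sqrt{nh^2}+nh^{5/2}\sqrt{\log n}\big)$.

**Proof of Lemma 4.** Write $\langle a,b\rangle=a^{\mathrm T}Mb$. For this inner product, $AM$ is the orthogonal projection on $V$. Put $Y=\mathrm{diag}(y)$ and $\Sigma=A\,\mathrm{diag}(\mu)A$. Let $\sigma^2$ and $\widehat\sigma^2$ be the diagonals of $\Sigma$ and $AYA$, and let $g=AM(z^2-\sigma^2)$. Note that $\|g\|^2\le CN$ and $h\|z\|^2\le N$.

*Step 1: a good event.* Let $\zeta=C_0\sqrt{h\log n}$ and
$$
\mathcal G=\{\|z\|_\infty\le\zeta,\ \ \|g\|_\infty\le\zeta,\ \ \|P\,\mathrm{diag}(\varepsilon)P\|\le\zeta\}.
$$
We claim that $\Pr(\mathcal G^c)\le n^{-10}$ for a large constant $C_0$.

For independent symmetric matrices $\Xi_i$ and $x>0$, Tropp (2012, Theorem 3.6) gives
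$$
\Pr\Big\{\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge\zeta\Big\}\le e^{-x\zeta}\,\mathrm{tr}\exp\Big(\sum_i\log Ee^{x\Xi_i}\Big).
$$
Take $\Xi_i=\pm\varepsilon_iPe_ie_i^{\mathrm T}P$ and $x=\sqrt{\log n/h}$. Since $\log Ee^{b\varepsilon_i}=\mu_i\phi(b)$ and $xh\le1$, the sum in the exponent is at most $Cx^2hP$. This handles the third requirement. The scalar Chernoff bound with the same $x$ handles $z$. Each $g_i$ is a centered quadratic form whose matrix has Frobenius norm $O(h)$ by (A.1). Thus $\Pr(|g_i|>\sqrt h)\le C_lh^l$ for every $l$, which proves the claim.

Steps 2 and 3 take place on $\mathcal G$. There Lemma 3 applies at $y$ and at every $y-e_i$ with $y_i\ge1$.

*Step 2: the term $\varepsilon^{\mathrm T}r$.* The score equations say that $\langle v,r\rangle=-\langle v,\phi(u)\rangle$ for $v\in V$. Also
$$
\phi(u)=\phi(z)+(e^z-1)r+e^z\phi(r).
$$
Take $v=z$ and then $v=g$. By (A.2) and Lemma 3, $\sum_j(z_j^2+|g_j|)|r_j|\le CN$. Hence
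$$
\begin{aligned}
\varepsilon^{\mathrm T}r=\langle z,r\rangle&=-\tfrac12\langle z,z^2\rangle-\tfrac16\langle z^2,z^2\rangle-\langle z^2,r\rangle+O(\zeta N),\\
\langle z^2-\sigma^2,r\rangle=\langle g,r\rangle&=-\tfrac12\langle g,z^2\rangle+O(\zeta N).
\end{aligned} \tag{A.3}
$$

*Step 3: the deleted fits.* Put $d^{(i)}=u(y)-u(y-e_i)$ and $\Pi=\sum_iy_id_i^{(i)}$. Then
$$
\delta(r)=\varepsilon^{\mathrm T}r-\Pi+\mathrm{tr}(YA). \tag{A.4}
$$
For $|a|\le1/2$ and all real $x$,
$$
(1-e^{-x})(x-2a)\ge-a^2+\tfrac12a^3-Ca^4. \tag{A.5}
$$
Indeed, the left side is nonnegative unless $x$ lies between $0$ and $2a$. In that case it equals
$$
(x-a)^2(1-x/2)+\tfrac12a^2(x-a)-a^2+\tfrac12a^3+O(a^4),
$$
and the first two terms sum to at least $-a^4/8$.

Let $\widehat m=me^u$ and $H=\mathcal A(me^z)$. Subtracting the score equations at $y$ and $y-e_i$ gives
$$
v_i=\sum_j\widehat m_j(1-e^{-d_j^{(i)}})v_j\qquad(v\in V).
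$$
Choose $v=d^{(i)}-2He_i$, apply (A.5), and sum over $i$ with weights $y_i$:
$$
\Pi\ge2\,\mathrm{tr}(YH)-\sum_{i,j}y_i\widehat m_j\big(H_{ij}^2-\tfrac12H_{ij}^3+CH_{ij}^4\big). \tag{A.6}
$$

By (A.1), $H-A$ has operator norm $O(\zeta)$, column norms $O(\zeta\sqrt h)$ and entries $O(\zeta h)$. On $\mathcal G$, both $\sum_iy_iH_{ij}^2$ and $\widehat\sigma_j^2$ therefore equal $\sigma_j^2+O(\zeta h)=O(h)$. Next,
$$
\widehat m_j=m_je^{z_j}+m_jr_j+O\{\zeta|r_j|+\phi(r_j)\},\qquad h\sum_j|r_j|\le CN,
$$
where the last bound uses (A.2). In particular, $h^2\|\widehat m-m\|_1\le C\zeta N$. Since $H\,\mathrm{diag}(me^z)H=H$, (A.6) becomes
$$
\Pi\ge\mathrm{tr}(YH)-\langle\sigma^2,r\rangle+\tfrac12\sum_{i,j}y_im_jA_{ij}^3-C\zeta N. \tag{A.7}
$$

With $\Delta=\mathrm{diag}\{m(e^z-1)\}$, (A.1) gives $H=A-A\Delta A+A\Delta H\Delta A$. In $\mathrm{tr}(AYA\,\Delta H\Delta)$, replace $AYA$ by $\Sigma$, then $H$ by $A$, and then $\Delta$ by $\mathrm{diag}(mz)$. Each replacement costs $O(\zeta h\|z\|^2)$. For the first two, use $\mathrm{tr}(\Delta P\Delta)\le Ch\|z\|^2$. For the third, use Schur's bound $\|\Sigma\circ A\|\le\|\Sigma\|\max_jA_{jj}\le Ch$. Thus
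$$
\mathrm{tr}(YH)=\mathrm{tr}(YA)-\langle z,\widehat\sigma^2\rangle-\tfrac12\langle z^2,\sigma^2\rangle+z^{\mathrm T}M(\Sigma\circ A)Mz+O(\zeta N).
$$
Combine this with (A.3), (A.4) and (A.7). The terms $\langle\sigma^2,r\rangle$ cancel, leaving
$$
\delta(r)\le T_1+T_2+T_3+C\zeta N\quad\text{on }\mathcal G, \tag{A.8}
$$
where
$$
\begin{aligned}
T_1&=\langle z,\widehat\sigma^2\rangle-\tfrac12\langle z,z^2\rangle-\tfrac12\sum_{i,j}y_im_jA_{ij}^3,\\
T_2&=\tfrac12\langle z^2,\sigma^2\rangle-\tfrac16\langle z^2,z^2\rangle,\\
T_3&=\tfrac12\langle g,z^2\rangle-z^{\mathrm T}M(\Sigma\circ A)Mz.
\end{aligned}
$$

*Step 4: the polynomials.* Direct substitution shows that $T_1=\delta(-\tfrac12AMz^2)$. The argument of $\delta$ is quadratic in $y$, so Lemma 1 gives $ET_1^2\le Cnh^2$.

The identity $\mathrm{Cov}(z_j^2,z_l^2)=2\Sigma_{jl}^2+\sum_i\mu_iA_{ij}^2A_{il}^2$ shows that the leading terms of $ET_2$ cancel, and likewise for $ET_3$. What remains satisfies
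$$
|ET_2|+|ET_3|\le C\sum_{i,j}A_{ij}^4\le Cnh^3.
$$

For the variance, write $T_2+T_3=(z^2)^{\mathrm T}Bz^2+b^{\mathrm T}z^2+z^{\mathrm T}B'z$. The coefficients are nonrandom, with $\|B\|\le C$, $\|b\|^2\le Cnh^2$ and $\|B'\|\le Ch$. Put $\chi=1+\|z\|_\infty$. The matrix $D(z^2)=2\,\mathrm{diag}(z)A+A\circ A$ has norm $O(\chi)$ and squared column norms $O(h\chi^2)$. Consequently,
$$
\sum_i\{D_i(T_2+T_3)\}^2\le C(\chi^2N+nh^2\chi^4+h^2\|z\|^2+nh^4)\le C\chi^4N.
$$
The Poincaré inequality gives $\mathrm{Var}(T_2+T_3)\le Cnh^2$.

*Step 5: the other side.* Let $f=r$ when $\|z\|_\infty\le1/2$, and $f=0$ otherwise. Lemma 3 gives $\|f\|_\infty\le Cn$. Hence $E\delta(f)=0$ and $E\{|\delta(f)|1_{\mathcal G^c}\}\le Cn^{-3}$. On $\mathcal G$ we have $\delta(f)=\delta(r)$. By (A.8) and Step 4,
$$
E|\delta(f)|=2E\max\{\delta(f),0\}\le C(\sqrt{nh^2}+\zeta nh^2).
$$
Markov's inequality finishes the proof. □

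For the first case of Theorem 1 we use a smoothed fit. Fix $b>1$. Let $\psi$ be a smooth function that equals $\phi$ on $[-b,b]$, with $c\le\psi''\le C$ and bounded third and fourth derivatives. For every $y\in\mathbb R^n$, let $\widetilde u(y)$ minimize $\sum_jm_j\psi(v_j)-\varepsilon^{\mathrm T}v$ over $v\in V$. Constants may now depend on $b$.

**Lemma 5** *If $nh^3=O(1)$, then $\|D_i\widetilde u\|_\infty\le Ch$ and $\|D\widetilde u\|\le C$ everywhere, and $\varrho(\widetilde u)\le C$.*

**Proof of Lemma 5.** The Jacobian of $\widetilde u$ is $J=\mathcal A\{m\psi''(\widetilde u)\}$, and $D_i\widetilde u=\int_0^1J(y+xe_i)e_i\,dx$. This gives the first bound. By (A.1), $D\widetilde u-J$ then has entries $O(h^2)$ and column norms $O(h^{3/2})$. Thus $\|D\widetilde u-J\|_F^2\le Cnh^3$, which gives the second bound.

Each row of $D\widetilde u$ has squared norm at most $C(h+nh^4)\le Ch$. Put $\bar u=E\widetilde u$ and $v=\widetilde u-\bar u$. The Poincaré inequality, applied to $v_j$ and then to $v_j^2$, gives $Ev_j^4\le Ch^2$.

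Let $\bar J=\mathcal A\{m\psi''(\bar u)\}$. Expanding the score equations at $\bar u$ shows that $v$ equals $\bar J\{\varepsilon-m\psi'(\bar u)\}$ plus a remainder of mean squared norm $O(nh^2)$. So the diagonal of $\Delta=\mathrm{diag}[m\{\psi''(\widetilde u)-\psi''(\bar u)\}]$ is also affine in $y$, up to a remainder of that size. Now
$$
J=\bar J-\bar J\Delta\bar J+\bar J\Delta J\Delta\bar J,\qquad 0\preceq\bar J\Delta J\Delta\bar J\preceq C\bar J\Delta^2\bar J.
$$
By (A.1), the last term has mean squared Frobenius norm $O(nh^3)$. The same holds for the contribution of the remainder to the middle term. Hence $\varrho(\widetilde u)^2\le Cnh^3$. □

#### The design of Section 4

We always take $\mu_i=1$ on $R$ and $\mu_i=\Lambda_j/\lambda$ on $B_j$. Let $Y_j$, $Y_l^\pm$ and $Y_R$ be the total counts on $B_j$, $R_l^\pm$ and $R$. Put $\bar Y=k^{-1}\sum_jY_j$ and $W_l=Y_l^+-Y_l^-$. Define
$$
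\gamma(\theta,x)=\operatorname{arsinh}\frac{xe^{-\theta}}{2\lambda},\qquad
\Psi(\theta)=\omega\Big\{\sum_{l=1}^q(4\lambda^2e^{2\theta}+W_l^2)^{1/2}-Y_R\Big\}.
$$
The function $\Psi$ is increasing. The full fit equals $\alpha_j$ on $B_j$ and $\theta_1\pm\gamma(\theta_1,W_l)$ on $R_l^\pm$, where the score equations read
$$
\lambda e^{\alpha_j}=Y_j-F_1,\qquad F_1=\Psi(\theta_1),\qquad \theta_1=\omega\sum_j\alpha_j. \tag{A.9}
$$
The pooled fit solves the same equations with every $Y_j$ replaced by $\bar Y$. Denote its solution by $(\alpha,F_0,\theta_0)$. From now on, a scalar $w$ is the weight on the full model.

**Lemma 6** *Suppose that $p'\le n^{1-\kappa}$, $\liminf t>0$ and $\max_i|\mu_i-1|\to0$.*

*(a) All three models satisfy Conditions 2–3 with $K=5$.*

*(b) Uniformly over $|\theta|\le1/\lambda$,*
$$
\Psi(\theta)=\lambda\{2+8\lambda\theta+o_P(1)\},\qquad \Psi'(\theta)=8\lambda^2\{1+o_P(1)\}.
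$$

*(c) Suppose that $|\theta_0|,|\theta_1|\le1/\lambda$ with probability tending to one and that $F_1-F_0=o_P(\lambda)$. When the pooled and full fits are averaged, the part of $\mathrm{KL}(w)$ coming from $R$ has derivative*
$$
\omega^{-1}(\theta_1-\theta_0)\{F_0-4\lambda+o_P(\lambda)\},\quad\text{uniformly in }w\in[0,1].
$$

**Proof of Lemma 6.** (a) Vectors in the full model are constant on groups of at least $\lambda$ observations. The full and pooled leverages are thus at most $1/\lambda\le5q/n$. The leverages of the small model are at most $2/n$.

The population version of (A.9) has zero contrasts and reduces to
$$
F=8\lambda^2(e^\theta-1),\qquad \theta=\omega\sum_j\log\{(\Lambda_j-F)/\lambda\}.
$$
Comparing signs at $F=\pm\max_j|\Lambda_j-\lambda|$ gives a root with $F=o(\lambda)$. The quasi-true predictor is therefore uniformly $o(1)$ on $R$ and on the blocks. The pooled model is treated in the same way. On $U$, the predictor is either zero or the logarithm of the average mean.

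(b) We have $\sum_lW_l^2=2q\lambda\{1+o_P(1)\}$ and $\max_l|W_l|=o_P(\lambda)$. Since $q/\lambda\to\infty$, also $Y_R=2q\lambda+o_P(q)$. Expanding the square roots gives $\Psi(\theta)=\omega\{2q\lambda\theta+q/2+o_P(q)\}$ and $\Psi'(\theta)=2q\lambda\omega\{1+o_P(1)\}$.

(c) At an endpoint $w\in\{0,1\}$, the score equations show that the derivative equals
$$
(\theta_1-\theta_0)(Y_R+F_w/\omega-2q\lambda)+\sum_lW_l\{\gamma(\theta_1,W_l)-\gamma(\theta_0,W_l)\}.
$$
Since $\partial_\theta\gamma(\theta,x)=-x(4\lambda^2e^{2\theta}+x^2)^{-1/2}$, the last sum is $-q(\theta_1-\theta_0)\{1+o_P(1)\}$. This proves the claim at both endpoints, and convexity extends it to $[0,1]$. □

For the next lemma, take $p'=p$ and suppose that $t/\log n\to\infty$. Define $k$, $\nu$ and $\Gamma$ by
$$
k=\lfloor\sqrt{t/\log n}\rfloor,\qquad \Pr\{\mathcal N(0,1)>\nu\}=1/k,\qquad \Gamma=t\nu\sqrt\lambda. \tag{A.10}
$$
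Then $k\to\infty$, $k\log n=o(t)$ and $\nu^2\sim2\log k$. Let
$$
\Lambda_j=\lambda-\tfrac12I_j\nu\sqrt\lambda,
$$
where the $I_j$ are independent Bernoulli variables with mean $\pi$, and either $\pi=0$ or $\pi=e^{-3\nu^2/8}$. Probabilities refer to the joint law of the $I_j$ and the data. Let $j^*$ index the smallest $Y_j$, and put $Z_j=\nu\{(\lambda-Y_j)/\sqrt\lambda-\nu\}$.

**Lemma 7** *For each choice of $\pi$, $Z_{j^*}$ converges in law to a limit that does not depend on the sequence $p$. With probability tending to one:*

*(a) $Y_j-Y_{j^*}\ge\sqrt\lambda/\log n$ and $|\alpha_j|\le\log n$ for all $j\ne j^*$.*

*(b) $\min_jY_j-1<F_1<\min_jY_j$ and $\theta_1\in[-1/\lambda,0]$, both for the data and after any one event is deleted.*

*(c) $\bar Y-1<F_0<\bar Y$ and $\theta_0\in[-1/\lambda,0]$.*

*Moreover, $\alpha_{j^*}$ and $k\alpha$ both equal $-t\{1+o_P(1)\}$.*

**Proof of Lemma 7.** By Cramér's theorem (Petrov, 1975, Chapter VIII), the tails of a standardized Poisson variable with mean $\Lambda\to\infty$ are asymptotic to normal tails at arguments $o(\Lambda^{1/6})$. Hence, for fixed $x$, $k\Pr(Z_j>x)$ tends to $e^{-x}$ if $\pi=0$ and to $e^{-x}+2e^{-x/2}$ otherwise. The $Z_j$ are independent, so they converge to a Poisson process with this continuous tail measure. Their maximum converges in law, and the gap between the two largest has an almost surely positive limit. Since $\nu=o(\log n)$, the first part of (a) follows.

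Let $\vartheta(F)=\omega\sum_j\log\{(Y_j-F)/\lambda\}$, a decreasing function. Equations (A.9) say that $F_1=\Psi\{\vartheta(F_1)\}$. Note that $\max_j|Y_j-\lambda|=o_P(\lambda)$.

At $F=\min_jY_j-1$ we have $\vartheta(F)\ge-\omega k\log\lambda=-o(1/\lambda)$. By Lemma 6(b), $\Psi\{\vartheta(F)\}>3\lambda/2>F$ with probability tending to one. As $F\uparrow\min_jY_j$, we have $\vartheta(F)\to-\infty$, so eventually $\Psi\{\vartheta(F)\}\le\Psi(-1/\lambda)<0<F$. This locates $F_1$. The inequalities $\Psi(-1/\lambda)<F_1<\Psi(0)$ then locate $\theta_1$.

A deletion changes one $Y_j$ by one, or changes $\Psi$ uniformly by at most $2\omega$. The argument therefore covers all deletions at once. It also proves (c).

Finally, $F_0/\lambda$ and $F_1/\lambda$ tend to one. Lemma 6(b) gives $8\lambda\theta_0\to-1$ and $8\lambda\theta_1\to-1$ in probability. Thus $k\alpha$ and $\sum_j\alpha_j$ equal $-t\{1+o_P(1)\}$. For $j\ne j^*$ we have $1\le Y_j-F_1\le\lambda$, so $|\alpha_j|\le\log n$. These coefficients sum to $o(t)$. □

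### A.2 Proof of Theorem 1

Let $w^o$ minimize $\mathrm{KL}$ over $\mathcal W$. Put $a=\widehat w-w^o$ and $v=\sum_sa_s\widehat\eta_s$. The first-order condition at $w^o$ and identity (1) give
$$
\sum_ie^{\widehat\eta_i(w^o)}\phi(v_i)\le\mathcal E(\widehat w)\le\sum_sa_s\delta(\widehat\eta_s-\eta). \tag{A.11}
$$

Suppose first that $p=O(n^{2/3})$. Lemma 3 gives $\max_s\|u_s\|_\infty=O_P(1)$. So a fixed $b$ can be chosen to make the probability of $\{\max_s\|u_s\|_\infty\le b-1\}$ as close to one as desired. On this event $\widetilde u_s(y)=u_s(y)$. By Lemma 5, each $\widetilde u_s(y-e_i)$ lies in $[-b,b]^n$. It therefore solves the original score equations and equals $u_s(y-e_i)$.

Lemma 2 applies to $f_s=\eta_s^*+\widetilde u_s-\eta$. On the same event $v=f_a$, and (A.11) yields
$$
c\|v\|^2\le\mathcal E(\widehat w)\le O_P(1)(\|v\|+1).
$$
Hence $\mathcal E(\widehat w)=O_P(1)$.

Now let $p\ge n^{2/3}$, and take $f_s=\eta_s^*+z_s-\eta$. These functions are affine and satisfy the assumptions of Lemma 2. Their coordinates are bounded by a constant with probability tending to one.

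Let $\mathcal B=\{i:\max_s|r_{s,i}|>1\}$. By Lemma 3 and (A.2), both $|\mathcal B|$ and $\sum_s\sum_{i\notin\mathcal B}r_{s,i}^2$ are $O_P(p^2/n)$. All fitted predictors are bounded outside $\mathcal B$. The left side of (A.11) thus gives
$$
\|f_a\|^2\le2\sum_{i\notin\mathcal B}v_i^2+O_P(p^2/n)\le C\mathcal E(\widehat w)+O_P(p^2/n).
$$
Applying Lemmas 2 and 4 to the right side of (A.11),
$$
\mathcal E(\widehat w)\le O_P(1)\Big\{\sqrt{\mathcal E(\widehat w)}+1+p/\sqrt n+p^{5/2}n^{-3/2}\sqrt{\log n}\Big\}.
$$
The last term dominates $1+p/\sqrt n$, and the result follows. □

### A.3 Proof of Theorem 2

The candidates are the pooled and full models. We place a finitely supported prior on $\mu$ and let $\mathcal M_n$ be its support. It suffices to bound the probability under the joint law.

On $U$, take $\mu_i=e^\beta$ with $\beta=(2L/|U|)^{1/2}$, where $1\le L=o(n)$ is chosen below. The pooled fit is zero on $U$. The full fit is a constant $\widehat\beta$, and $Z'=|U|^{1/2}(\widehat\beta-\beta)$ is asymptotically standard normal. Uniformly in $w$, the loss on $U$ is
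$$
\tfrac12\{wZ'-(1-w)\sqrt{2L}\}^2\{1+o_P(1)\}. \tag{A.12}
$$
This differs from $L(1-w)^2$ by at most $Z'^2+\sqrt L\,|Z'|+o_P(L)$.

*The bound (2).* Use (A.10), with $\pi=e^{-3\nu^2/8}$ and $L=4\Gamma$. Since $\bar Y=\lambda+o_P(\nu\sqrt\lambda)$, Lemma 7 gives $F_1-F_0=-\nu\sqrt\lambda\{1+o_P(1)\}$. By Lemma 6(b),
$$
\sum_j(\alpha_j-\alpha)=\frac{\theta_1-\theta_0}\omega=-\frac\Gamma\lambda\{1+o_P(1)\}.
$$
Lemma 6(c) now shows that the loss on $R$ has slope $3\Gamma\{1+o_P(1)\}$.

Up to a constant, the loss on the blocks is
$$
\sum_j\lambda e^{w\alpha_j+(1-w)\alpha}-w\sum_j\Lambda_j(\alpha_j-\alpha).
$$
By convexity and (A.9), the first sum lies between $0$ and $k(\bar Y-Y_{j^*}+2)=o_P(\Gamma)$. The coefficient of $w$ in the second term is
$$
-\lambda\sum_j(\alpha_j-\alpha)+\tfrac12\nu\sqrt\lambda\sum_jI_j(\alpha_j-\alpha)=\Gamma\{1-\tfrac12I_{j^*}+o_P(1)\}.
$$
Here we used Lemma 7 and $\sum_jI_j=o_P(k)$. Adding the three parts gives, uniformly in $w$,
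$$
\mathcal E(w)=4\Gamma\big(w-\tfrac12-\tfrac1{16}I_{j^*}\big)^2+o_P(\Gamma). \tag{A.13}
$$

Given the data, the $I_j$ are independent, and the log odds of $I_{j^*}=1$ are
$$
\log\frac\pi{1-\pi}+\frac{\nu\sqrt\lambda}2+Y_{j^*}\log\Big(1-\frac\nu{2\sqrt\lambda}\Big)=\frac{Z_{j^*}}2+o_P(1).
$$
By Lemma 7, the expectation of the smaller of the two posterior probabilities tends to a positive absolute constant. Any $\widetilde w(y)$ is at distance at least $1/32$ from one of $1/2$ and $9/16$. By (A.13), $\mathcal E(\widetilde w)\ge\Gamma/300$ with probability at least $c$, uniformly over rules. Finally,
$$
\Gamma\sim\tfrac14\,p^{5/2}n^{-3/2}\big[\log\{p^3/(n^2\log n)\}\big]^{1/2},
$$
which proves (2).

*Divergence whenever $p/n^{2/3}\to\infty$.* Fix a large $\tau$. Take $k=2$ and $p'=\lfloor(4\tau n^2)^{1/3}\rfloor$, so that $t\to2\tau$. Let $\rho$ solve $1+\rho+\tau^{-1}\log\rho=0$. Then $e^{-2\tau}<\rho<e^{-\tau}$. Set
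$$
L=10\tau/\rho,\qquad \Lambda_1=\lambda+I\sqrt\lambda,\qquad \Lambda_2=\lambda-I\sqrt\lambda,
$$
where $I$ is a uniform random sign. Given $I$, the variable $Z=(Y_1-Y_2)/(2\sqrt\lambda)$ is asymptotically $\mathcal N(I,1/2)$.

Let $\vartheta$ be as in the proof of Lemma 7. For fixed $x$ near $\rho$ and $F=\lambda(1-x)$, Lemma 6(b) gives
$$
\big[\Psi\{\vartheta(F)\}-F\big]/\lambda\to1+x+\tau^{-1}\log x
$$
in probability, and the same holds for the pooled model. The limit changes sign at $\rho$. Hence $F_0/\lambda$ and $F_1/\lambda$ tend to $1-\rho$, and $e^\alpha,e^{\alpha_1},e^{\alpha_2}$ tend to $\rho$. Also $8\lambda\theta_0$ and $8\lambda\theta_1$ tend to $-(1+\rho)$, so Lemma 6(c) applies.

Write $\alpha_1=\bar\alpha+b$ and $\alpha_2=\bar\alpha-b$. The score equations give
$$
\sqrt\lambda\,e^{\bar\alpha}\sinh b=Z,\qquad
\lambda e^{\bar\alpha}\cosh b+\Psi(2\omega\bar\alpha)=\lambda e^\alpha+\Psi(2\omega\alpha).
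$$
Since $2\omega\Psi'=(\lambda/\tau)\{1+o_P(1)\}$, it follows that
$$
\sqrt\lambda\,b=\frac Z\rho+o_P(1),\qquad
\lambda(\bar\alpha-\alpha)=-\frac{Z^2}{2\rho(\rho+1/\tau)}+o_P(1).
$$
Up to a constant and $o_P(1)$, the loss on the blocks is
$$
2\lambda(\rho-1)(\bar\alpha-\alpha)w+(Z^2w^2-2IZw)/\rho.
$$
The loss on $R$ has slope $-2\lambda(3+\rho)(\bar\alpha-\alpha)+o_P(1)$. Together with (A.12), this gives
$$
\mathrm{KL}(w)=\text{constant}+\frac1\rho\Big[10\tau(1-w)^2+Z^2w^2+\Big\{\frac{4Z^2}{\rho+1/\tau}-2IZ\Big\}w\Big]+\text{error}.
$$
When $|Z'|\le1$, the error is at most $1+\sqrt L+o_P(1)$ in absolute value, uniformly in $w$.

Consider the event $\{1\le|Z|\le2,\ |Z'|\le1\}$. It depends only on the data, and its probability tends to a positive absolute constant. On it, the posterior log odds of $I=1$ equal $4Z+o(1)$ and are bounded. The minimizers of the bracket for $I=1$ and $I=-1$ both lie in $[0,1]$, and they are $2|Z|/(10\tau+Z^2)$ apart. The bracket has leading coefficient $10\tau+Z^2$. So every rule has, with probability at least an absolute constant,
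$$
\mathcal E(\widetilde w)\ge\frac{Z^2}{\rho(10\tau+Z^2)}-2(1+\sqrt L)-1\ge\frac{e^\tau}{12\tau},
$$
provided $\tau$ is large. For each such $\tau$ this holds for all large $n$, and $p'\le p$ eventually. Letting $\tau=\tau_n\to\infty$ slowly enough completes the proof. □

### A.4 Proof of Theorem 3

*Part (i).* When $p^4\log n=O(n^3)$, Lemmas 3 and 4 give
$$
\|r_s\|=o_P(\sqrt{p_s}),\qquad \delta(r_s)=O_P(\sqrt{p_s}). \tag{A.14}
$$
Take $f_s=\eta_s^*+z_s-\eta$. The matrices $A_s$ are positive semidefinite, so $\mathrm{tr}(A_sA_{s'})\ge0$. For $w\in\mathcal W$ this implies
$$
E\|f_w\|^2\ge\|\eta^*(w)-\eta\|^2+c\Big\|\sum_sw_sA_s\Big\|_F^2\ge c\,\xi_n+c\sum_sw_s^2p_s.
$$
By Lemma 2, uniformly in $w$,
$$
\sqrt{\xi_n}+\sum_sw_s\sqrt{p_s}+|\delta(f_w)|\le O_P(1)(\|f_w\|+1). \tag{A.15}
$$

For $x$ in a bounded set and all real $x'$, we have $x^2\le C\{\phi(x+x')+x'^2\}$. This follows by treating $|x'|\le1$ and $|x'|>1$ separately. Therefore, with probability tending to one,
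$$
\|f_w\|^2\le C\,\mathrm{KL}(w)+C\Big\|\sum_sw_sr_s\Big\|^2\le C\,\mathrm{KL}(w)+o_P(1)(\|f_w\|^2+1).
$$
Combining this with (A.14) and (A.15) gives, uniformly in $w$,
$$
\sqrt{\xi_n}+\Big|\sum_sw_s\delta(\widehat\eta_s-\eta)\Big|\le O_P(1)\{\sqrt{\mathrm{KL}(w)}+1\}.
$$
Thus $\min_w\mathrm{KL}(w)\to\infty$ in probability. By (1), $\mathcal E(\widehat w)\le O_P(1)\{\sqrt{\mathrm{KL}(\widehat w)}+1\}$. Dividing by $\mathrm{KL}(\widehat w)$ proves (i).

*Part (ii).* The candidates are the small and full models, with (A.10) and $\pi=0$. Here $t\ge n^{1/5}$, so $\nu^2\asymp\log n$ and
$$
\ell_n:=\frac{\Gamma^2}{q+\lambda t^2}=\frac{\nu^2t}{32\lambda+t}\asymp\min\Big(1,\frac{p^4}{n^3}\Big)\log n\to\infty.
$$
In particular, $\sqrt q=o(\Gamma)$.

On $U$, give $\lfloor|U|/2\rfloor$ observations the mean $1+\beta$ and as many the mean $1-\beta$, where $n\beta^2=\sqrt{\ell_n}$. Any remaining observation has mean one. Both quasi-true predictors vanish, so both models are misspecified and $\xi_n\asymp\sqrt{\ell_n}\to\infty$.

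The two fits agree on $U$. Let $v$ be their difference, which is the full fit restricted to the complement of $U$. Then $\mathrm{KL}(0)=\xi_n+O_P(1)$, and
$$
\mathrm{KL}(w)-\mathrm{KL}(0)=\sum_i\phi(wv_i),\qquad
\mathcal C(w)-\mathcal C(0)=\sum_i\phi(wv_i)-w\,\delta(v). \tag{A.16}
$$
The oracle weight is thus $w=0$. We next show that
$$
\delta(v)=\Gamma\{1+o_P(1)\}. \tag{A.17}
$$

Consider first the contribution of $R$. A deletion there changes $\Psi$ by at most $2\omega$ and leaves $\vartheta$ unchanged. Since $\vartheta$ is decreasing and $\Psi'\ge7\lambda^2$, it changes $\theta_1$ by at most $2\omega/(7\lambda^2)$. As $|\partial_\theta\gamma|\le1$, ignoring these changes costs $O_P(Y_R\,\omega/\lambda^2)=O_P(1)$. The contribution is therefore
$$
(Y_R-2q\lambda)\theta_1+\sum_l\chi_l(\theta_1)+O_P(1),
$$
where
$$
\chi_l(\theta)=Y_l^+\gamma(\theta,W_l-1)-Y_l^-\gamma(\theta,W_l+1).
$$

For fixed $\theta$, the $\chi_l(\theta)$ are independent and have mean zero by the Stein-Chen identity. The same holds for the derivatives $\chi_l'(\theta)$. For $|\theta|\le1$, both $\gamma(\theta,\cdot)$ and $\partial_\theta\gamma(\theta,\cdot)$ vanish at zero and are $C/\lambda$-Lipschitz. Hence
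$$
|\chi_l|+|\chi_l'|\le C(W_l^2+Y_l^-)/\lambda,
$$
and the right side has a bounded second moment. It follows that
$$
\sup_{|\theta|\le1}\Big|\sum_l\chi_l(\theta)\Big|\le\Big|\sum_l\chi_l(0)\Big|+\int_{-1}^1\Big|\sum_l\chi_l'(\theta)\Big|\,d\theta=O_P(\sqrt q).
$$
So $R$ contributes $O_P(\sqrt q)=o_P(\Gamma)$.

Now consider the blocks. Let $\alpha_j'$ be the value of $\alpha_j$ after one event is deleted from $B_j$. Their contribution is
$$
\sum_j(Y_j-\lambda)\alpha_j-\sum_jY_j(\alpha_j-\alpha_j').
$$
By Lemma 7, the first sum is $\Gamma\{1+o_P(1)\}+O_P(k\sqrt\lambda\log n)$.

A deletion from any block changes $F_1$ by at most two, by Lemma 7(b). By (A.9) and the gap in Lemma 7(a), it changes each $\alpha_j$ with $j\ne j^*$ by $O(\log n/\sqrt\lambda)$. By Lemma 6(b), it changes $\sum_j\alpha_j=\theta_1/\omega$ by $O(t/\lambda)$. So it changes $\alpha_{j^*}$ by $O(t/\lambda+k\log n/\sqrt\lambda)$. The second sum is therefore $O_P(t+k\sqrt\lambda\log n)$. Since $k\log n=o(t)$, (A.17) follows.

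Finally, Lemma 7 and $\sum_lW_l^2=2q\lambda\{1+o_P(1)\}$ give
$$
\|v\|^2=(q+\lambda t^2)\{1+o_P(1)\},\qquad \|v\|_\infty=O_P(t).
$$
Put $w_0=\Gamma/(q+\lambda t^2)$. Then $w_0t\le\nu/\sqrt\lambda\to0$. By (A.16) and (A.17), uniformly over $0\le x\le2$,
$$
\frac{\mathrm{KL}(xw_0)-\mathrm{KL}(0)}{\ell_n}\to\frac{x^2}2,\qquad
\frac{\mathcal C(xw_0)-\mathcal C(0)}{\ell_n}\to\frac{x^2}2-x
$$
in probability. Convexity of $\mathcal C$ gives $\widehat w/w_0\to1$, and so $\mathcal E(\widehat w)=\ell_n\{1/2+o_P(1)\}$. The oracle loss is $O_P(\sqrt{\ell_n})$, and the ratio tends to infinity in probability. □
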